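# The Best-Conditioned Minimizers of Overparameterized Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse attention has been identified as a cause of ill-conditioning in transformer training. Overparameterization suggests a remedy, since a wide model has many global minimizers and some may be far less sparse than the teacher. We determine how good the best minimizer is, for prompt attention on $N$ examples of $n$ Gaussian tokens in dimension $d$. For the Hessian, the deciding quantity is $N/n$. If $N\gg n$, every minimizer at every width has a condition number exponential in the norm of the teacher. If $N\ll n$, width linear in $N$ already gives a minimizer with condition number at most $\log^4 n$. In the second regime we also find the exact exponent of the smallest attainable ratio between attention probabilities. This ratio is $n^{4+o(1)}$ for $N\ll d\ll N\log n$ and $N\max(1,n/d)\,n^{o(1)}$ for $d\gg N\log n$, with an explicit curve in between.

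## 1 Introduction

Gradient Descent (GD) trains transformers poorly, and the softmax is a natural suspect. In *Softmax-Induced Ill-Conditioning in Transformer Models*, cited below as [A], the suspicion is tested on a model with one trainable prompt. That paper shows, under a geometric condition on the keys, that the Hessian is ill-conditioned at a minimizer with sparse attention. It also argues (Remark 3) that an overparameterized model ends at other minimizers, with flatter attention and better conditioning. In its experiments, wide students are indeed much less sparse than their teacher.

Other work follows particular algorithms. Wu et al. (2023) and Deora et al. (2024) prove convergence for overparameterized attention, and Goel et al. (2026) obtain fast rates by preconditioning. Varre et al. (2026) ask whether sparsity comes from the task or from the optimizer, and show that gradient flow can produce it when dense solutions exist.

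These results do not say which solutions are available to an optimizer. We therefore ask:

*Among all prompts that fit the data, how well-conditioned is the best one, and how close to uniform can attention be?*

### 1.1 Paper Contributions

1. We show that a well-conditioned minimizer exists with limiting probability $e^{-2\lim N/n}$, once $d$ exceeds a constant multiple of $N$. Further width does not change this probability (Theorem 1).
2. For $N\ll n$, we compute the exponent of the smallest attention ratio over the whole range $d\gg N$, with matching upper and lower bounds (Theorem 2).
3. We give a method for constructing exact minimizers with prescribed attention patterns from $O(N)$ coordinates (Lemma 3).

**Notation.** We write $\phi$ for the softmax, $\bar\Phi$ for the standard Gaussian tail, $\mathbf e_j$ for basis vectors, $\Lambda=\log n$, and $\operatorname{osc}(z)=\max_jz_j-\min_jz_j$. Limits are taken as $n\to\infty$, and "whp" means with probability tending to one. The constants $c,C$ are absolute unless subscripted.

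## 2 Preliminaries

**Problem Setting.** We use the prompt-attention model of Oymak et al. (2023) and [A]. Example $i\in[N]$ is a matrix $X_i\in\mathbb R^{n\times d}$ with rows $x_{ij}$ and values $u_i=X_iv$. A prompt $p\in\mathbb R^d$ produces
$$a_i(p)=\phi(X_ip),\qquad f_i(p)=a_i(p)^\top u_i .$$
The loss is $\frac12\sum_i(f_i(p)-y_i)^2$.

**Assumption A.** *The following hold throughout.*

- **(A1) Frozen weights.** *The key–query matrix is the identity, and $v$ is a fixed unit vector.*
- **(A2) Gaussian tokens.** *The $x_{ij}$ are independent $\mathcal N(0,I_d)$, with $d\ge N\to\infty$.*
- **(A3) Sparse teacher.** *We have $y_i=f_i(p^\star)$, where $p^\star\perp v$ and $\beta=\|p^\star\|\ge\Lambda^3$.*

**Discussion.** This combines the frozen-value model of [A] with its synthetic data, where the random teacher has norm of order $\sqrt d$ and is nearly orthogonal to $v$. Rescaling $v$ rescales the labels and changes neither measure below. We choose coordinates with $v=\mathbf e_1$ and $p^\star=\beta\mathbf e_2$. Values and labels then depend only on the first two columns of the $X_i$.

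**Two Measures of Conditioning.** Let $\mathcal M=\{p:f_i(p)=y_i\text{ for all }i\}$ be the set of global minimizers. At $p\in\mathcal M$ the Hessian is
$$H_p=\sum_i\nabla f_i\nabla f_i^\top,\qquad \nabla f_i=X_i^\top\nu_i,\qquad \nu_{ij}=a_{ij}(u_{ij}-y_i).\tag{1}$$
Its rank is at most $N$. Let $\kappa(p)$ be the ratio of its largest eigenvalue to its $N$-th largest. This is the condition number of the Gram matrix of the gradients, which governs the local convergence rate of GD.

The sparsity statistic of [A], taken over the worst example, is
$$R(p)=\max_i\frac{\max_ja_{ij}}{\min_ja_{ij}}=\max_ie^{\operatorname{osc}(X_ip)} .$$
We study $\kappa_{\min}=\inf_{\mathcal M}\kappa$ and $R_{\min}=\inf_{\mathcal M}R$.

**Position of the Labels.** Call an example *extreme* if the token that the teacher weights most has the largest or the smallest value in that example. This has probability exactly $2/n$. Put $\delta=\Lambda^{-2/3}$ and define the nonempty sets
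$$E_i^+=\{j:u_{ij}\ge\min(y_i+1,\max_lu_{il})\},\qquad E_i^-=\{j:u_{ij}\le\max(y_i-1,\min_lu_{il})\}.$$

**Lemma 1.** *If $N=O(n)$, the following hold whp for all $i,j$.*

1. *$|u_{ij}|\le3\sqrt\Lambda$, $\|u_i\|_1\le n$, $|y_i|\le\sqrt{2\log N}$ and $\sum_i(1+y_i^2)^4\le CN$. The empirical distribution function of the labels is uniformly within $o(1)$ of the standard Gaussian one.*
2. *$\log(n/|E_i^\pm|)\le C(1+y_i^2)$.*
3. *If no example is extreme, then $\min_lu_{il}+\delta\le y_i\le\max_lu_{il}-\delta$.*

## 3 Main Results

We first determine when a minimizer can shed the teacher's ill-conditioning, and then how much sparsity must remain. All proofs are in the appendix.

### 3.1 A Threshold in the Context Length

**Theorem 1 (Best condition number).** *Suppose $N/n\to\alpha\in[0,\infty]$. The event $\mathcal E$ that some example is extreme has probability tending to $1-e^{-2\alpha}$. There is an absolute constant $C_0$ such that, whp, both implications below hold.*

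*(i) **Obstruction at any width.** If $\mathcal E$ occurs, then $\kappa_{\min}\ge e^{\beta/\log n}$ and $R_{\min}\ge e^{\beta/\log n}$.*

*(ii) **Sufficiency of linear width.** If $\mathcal E$ does not occur and $d\ge C_0N$, then $\kappa_{\min}\le\log^4n$ and $R_{\min}\le n^9$.*

**Interpretation.** The label of an extreme example is exponentially close to an end of the range of possible outputs. Every minimizer must then saturate the softmax on that example. Part (ii) shows that nothing else passes the teacher's ill-conditioning to the student: its bounds do not involve $\beta$.

**Remark 1.** The synthetic experiments of [A] set $n=d$, so their overparameterized runs are also the runs with $n>N$. Theorem 1 separates these two conditions.

### 3.2 The Least Sparse Minimizer

For $0<\gamma<\infty$, define $s_\gamma>1$ and $b_\gamma\in(0,1)$ by
$$s_\gamma-1-\log s_\gamma=\frac2\gamma,\qquad \Big(b_\gamma+\frac1{b_\gamma}\Big)^2=2\gamma s_\gamma .\tag{2}$$
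Set $b_0=1$, which is the limit as $\gamma\to0$.

**Theorem 2 (Smallest attention ratio).** *Suppose $N/n\to0$, $d/N\to\infty$ and $d/(N\log n)\to\gamma\in[0,\infty]$. Then the following hold whp.*

*(i) If $\gamma<\infty$, then*
$$R_{\min}=n^{(1+b_\gamma)^2+o(1)},\qquad \min_{p\in\mathcal M}\|p\|=(b_\gamma+o(1))\sqrt{2\log n}.$$

*(ii) If $\gamma=\infty$, then*
$$R_{\min}=N\max(1,n/d)\;n^{o(1)} .$$

The exponent in (i) equals $4$ at $\gamma=0$. It is about $2.70$, $1.91$ and $1.38$ at $\gamma=0.1$, $1$ and $10$, and tends to $1$ as $\gamma\to\infty$.

**Interpretation.** Take a prompt of norm $b\sqrt{2\Lambda}$ with $b<1$. The ordinary tokens have total unnormalized weight about $n^{1+b^2}$, and they produce nearly the same output in every example. To fit distinct labels, almost every example needs an outlier with logit $(1+b^2)\Lambda$. The smallest logit is about $-2b\Lambda$, which gives the exponent $(1+b)^2$. Equation (2) gives the least $b$ for which the best of the $n^N$ choices of outliers can be lifted that high. At larger widths, about $d/N$ tokens per example share the work. Beyond $d=n$, the largest label becomes the bottleneck.

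**Remark 2.** A large attention ratio need not imply a large condition number. For $N\ll n$ and $N\ll d\ll N\log n$, every minimizer has $R\ge n^{4-o(1)}$, yet $\kappa_{\min}\le\log^4n$.

## 4 Conclusion

In this model, a well-conditioned minimizer requires a context that is long relative to the sample, and then little width. Flattening the attention takes more: the exponent of $R_{\min}$ starts to fall only at $d\asymp N\log n$, and $R_{\min}$ never drops below $Nn^{-o(1)}$.

Our results are asymptotic and concern exact minimizers. We do not claim that GD finds the good ones, and we leave the range $N\le d<C_0N$ of Theorem 1(ii) open. Freezing $v$ matters. If $v$ is also trained, as in the experiments of [A], then $p=0$ can fit the data whenever $d\ge N$.

## References

[A] Anonymous. Softmax-induced ill-conditioning in transformer models. Manuscript under double-blind review.

D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.

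S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.

S. Chen, Z. Lin, Y. Polyanskiy, and P. Rigollet. Critical attention scaling in long-context transformers. arXiv:2510.05554, 2025.

P. Deora, R. Ghaderi, H. Taheri, and C. Thrampoulidis. On the optimization and generalization of multi-head attention. *TMLR*, 2024.

B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24, 1981.

A. Frieze. On the independence number of random graphs. *Discrete Mathematics*, 81, 1990.

A. Giorlandino and S. Goldt. Two failure modes of deep transformers and how to avoid them. arXiv:2505.24333, 2025.

G. Goel, M. Soltanolkotabi, and P. Bartlett. Training dynamics of softmax self-attention: Fast global convergence via preconditioning. arXiv:2603.01514, 2026.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

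W. Kulpa. The Poincaré–Miranda theorem. *American Mathematical Monthly*, 104, 1997.

M. R. Leadbetter, G. Lindgren, and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

S. Mahdavi, R. Liao, and C. Thrampoulidis. Memorization capacity of multi-head attention in transformers. *ICLR*, 2024.

S. Oymak, A. S. Rawat, M. Soltanolkotabi, and C. Thrampoulidis. On the role of attention in prompt-tuning. *ICML*, 2023.

M. Stojnic. Another look at the Gardner problem. arXiv:1306.3979, 2013.

C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. *COLT*, 2015.

A. Varre, M. Rofin, and N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.

Y. Wu, F. Liu, G. Chrysos, and V. Cevher. On the convergence of encoder-only shallow transformers. *NeurIPS*, 2023.

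## A Related Work

**Conditioning and Sparsity.** The closest work is [A], which bounds the condition number at a given minimizer. Varre et al. (2026) study the sparsity of the solution chosen by gradient flow. We know of no earlier result that optimizes either quantity over all minimizers.

**Interpolation.** Mahdavi et al. (2024) study how many examples attention can memorize when the output weights are trainable. Bubeck and Sellke (2021) show that smooth interpolation needs more parameters than interpolation alone. Our lower bound $Nn/d$ follows their strategy of combining concentration with a net.

**Random Energy Model.** The scale $\sqrt{2\log n}$ is the freezing point of Derrida (1981), and the partition-function exponents in Lemma 4 are his. Giorlandino and Goldt (2025) and Chen et al. (2025) discuss this scale for attention with random scores. Our prompts depend on the data, which is what allows $b_\gamma<1$.

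**Techniques.** Lemma 2 is a standard use of Gordon's inequality, as in Stojnic (2013). Appendix E.3 combines planting (Achlioptas and Coja-Oghlan, 2008) with the concentration argument of Frieze (1990).

## B Proof of Lemma 1

Let $a_i^\star=a_i(p^\star)$, and let $\Delta_i$ be the gap between the two largest entries of the second column of $X_i$. The variable $\sqrt{2\Lambda}\,\Delta_i$ converges in law to a standard exponential (Leadbetter et al., 1983). Hence
$$1-\max_ja^\star_{ij}\le ne^{-\beta\Delta_i}\to0\quad\text{in probability.}\tag{3}$$
Since $u_i$ is independent of $a_i^\star$, we have $y_i=\|a_i^\star\|\,\zeta_i$ with $\zeta_i$ standard Gaussian and independent of $a_i^\star$. So the labels are i.i.d., satisfy $|y_i|\le|\zeta_i|$, and converge in law to $\mathcal N(0,1)$.

1. These claims now follow from Gaussian concentration and union bounds, the law of large numbers, and the Dvoretzky–Kiefer–Wolfowitz inequality.

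2. For integers $1\le t\le\sqrt\Lambda+2$ we have $n\bar\Phi(t)\ge n^{1/3}$. By Chernoff's bound, whp every example has at least $n\bar\Phi(t)/2$ values above each such $t$, and as many below $-t$. If $|y_i|\le\sqrt\Lambda$, take $t=\lceil|y_i|\rceil+1$. Otherwise $\log(n/|E_i^\pm|)\le\Lambda\le y_i^2$.

3. Fix an example and drop its index. Shifting $u_j$ by $2\delta$ changes its density by a factor $1+o(1)$ on $[-3\sqrt\Lambda,3\sqrt\Lambda]$, and the remaining mass is $o(1/n)$. Thus $\mathbb P(u_j>\max u-2\delta)=(1+o(1))/n$. Let $j^\star$ be the teacher's top token and set
$$V=\sum_ja_j^\star\mathbf 1\{u_j>\max u-2\delta\}-a^\star_{j^\star}\mathbf 1\{u_{j^\star}=\max u\}\ge0 .$$
By (3), $\mathbb EV=o(1/n)$. If $y>\max u-\delta$ and the example is not extreme, then $V\ge1/2$. Markov's inequality, symmetry and a union bound finish the proof. □

## C Tools for Constructing Minimizers

We use two published results.

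*Gaussian min–max theorem* (Gordon, 1988; Thrampoulidis et al., 2015). Let $G,g,h$ have independent standard Gaussian entries, let $S_1,S_2$ be compact, and let $F$ be continuous. Then
$$\mathbb P\Big(\min_{\theta\in S_1}\max_{q\in S_2}\ \theta^\top Gq+F(\theta,q)<0\Big)\le2\,\mathbb P\Big(\min_{\theta\in S_1}\max_{q\in S_2}\ \|q\|g^\top\theta+\|\theta\|h^\top q+F(\theta,q)\le0\Big).$$

*Poincaré–Miranda theorem* (Kulpa, 1997). A continuous map $[-1,1]^N\to\mathbb R^N$ has a zero if, for each $i$, its $i$-th component is nonnegative on the face $t_i=1$ and nonpositive on the face $t_i=-1$.

**Lemma 2.** *Let $G$ be a standard Gaussian matrix with $m\ge100$ columns. Let $K$ be closed and convex with $\mathbb E\operatorname{dist}(rg,K)\le r\sqrt m/2$. With probability at least $1-4e^{-m/50}$, some $q$ with $\|q\|\le r$ has $Gq\in K$.*

*Proof.* Suppose first that $K$ is compact. If no such $q$ exists, separation gives a unit vector $\theta$ with $\max_{\|q\|=r}\theta^\top Gq-\min_{z\in K}\theta^\top z<0$. The corresponding auxiliary min–max is at least $r\|h\|-\operatorname{dist}(rg,K)$. So the failure probability is at most $2\,\mathbb P(\operatorname{dist}(rg,K)\ge r\|h\|)$. Intersecting with growing balls extends this bound to closed $K$. By Gaussian concentration, the events $\operatorname{dist}(rg,K)\ge0.7r\sqrt m$ and $\|h\|\le0.7\sqrt m$ each have probability at most $e^{-m/50}$. □

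For a logit vector $w\in\mathbb R^n$, define the margin
$$M_i(w)=\log\sum_je^{w_j}(u_{ij}-y_i)_+-\log\sum_je^{w_j}(y_i-u_{ij})_+ .$$
It has the sign of $\phi(w)^\top u_i-y_i$. Given $r,\tau>0$, put
$$A_i^\pm=\{w:\pm M_i(w)\ge r^2+3,\ \operatorname{osc}(w)\le\tau\},\qquad \psi_i(z)=\max_\pm\operatorname{dist}(z,A_i^\pm).$$

**Lemma 3 (Exact interpolation).** *Condition on all but the last $m$ columns of the $X_i$, where $100N\le m\le d-2$. Let $p_0$ be a fixed vector that vanishes on these $m$ coordinates and satisfies*
$$\sum_i\psi_i(X_ip_0)^2\le r^2m/16 .$$
*For $n\ge10$, with probability at least $1-4e^{-m/100}$, some $p\in\mathcal M$ has $\|p-p_0\|\le r$ and $\log R(p)\le\tau+4r\sqrt\Lambda$.*

*Proof.* Let $w_i^\pm\in A_i^\pm$ be nearest to $X_ip_0$. Let $\pi$ and $\pi'$ be the probability vectors proportional to the terms of the first and second sums in $M_i(w_i^+)$. Define the convex set
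$$B_i^+=\Big\{\eta:\ \pi^\top\eta\ge-r,\quad\sum_j\pi_j'e^{\eta_j}\le8e^{r^2/2},\quad\|\eta\|_\infty\le2r\sqrt\Lambda\Big\}.$$
For $\eta\in B_i^+$, Jensen's inequality gives
$$M_i(w_i^++\eta)\ge r^2+3-r-r^2/2-\log8>0 .$$
Also $\mathbb P(rg\notin B_i^+)\le\frac16+\frac18+\frac2n<\frac12$, so Gaussian isoperimetry gives $\mathbb E\operatorname{dist}(rg,B_i^+)^2\le r^2$. Define $B_i^-$ symmetrically.

For $\sigma\in\{\pm1\}^N$, let $K^\sigma=\prod_i(w_i^{\sigma_i}-X_ip_0+B_i^{\sigma_i})$. Then
$$\mathbb E\operatorname{dist}(rg,K^\sigma)\le r\sqrt m/4+r\sqrt N\le r\sqrt m/2 .$$
Apply Lemma 2 to the stacked last $m$ columns, with a union bound over $\sigma$. With the stated probability, for every $\sigma$ there is $p^\sigma$ with $\|p^\sigma-p_0\|\le r$ and $X_ip^\sigma\in w_i^{\sigma_i}+B_i^{\sigma_i}$ for all $i$. Set
$$p(t)=\sum_\sigma p^\sigma\prod_i\frac{1+\sigma_it_i}2,\qquad t\in[-1,1]^N .$$
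On the face $t_i=\pm1$, convexity gives $X_ip(t)\in w_i^\pm+B_i^\pm$, so $\pm(f_i(p(t))-y_i)>0$. By the Poincaré–Miranda theorem, some $p(t)$ lies in $\mathcal M$. Both bounds hold at every $p^\sigma$ and pass to convex combinations. □

**Lemma 4 (Gaussian logits).** *Fix $b>0$, let $N=O(n)$, and let $z_{ij}$ be independent $\mathcal N(0,2b^2\Lambda)$. Let $\hat z_{ij}$ be $z_{ij}$ clipped to $[-2b\Lambda,2b\Lambda]$.*

1. *Whp $\sum_i\|z_i-\hat z_i\|^2\le N$ and $\max_i\sum_je^{\hat z_{ij}}\le2\Lambda Z$, where $Z=n^{1+b^2}$ if $b\le1$ and $Z=n^{2b}$ if $b>1$.*
2. *Let $b>1$, let $E\subset[n]$ be nonempty, and let $\omega_j>0$ have average $\bar\omega$. For large $n$ and all $t\ge0$,*
$$\mathbb P\Big(\log\sum_j\omega_je^{z_{ij}}-\max_{j\in E}z_{ij}>\log\bar\omega+4bt\Big)\le C_b\frac n{|E|}e^{-t/6}.$$

*Proof.* 1. Direct integration gives $\mathbb E(z_{ij}-\hat z_{ij})^2\le C_b/(n\sqrt\Lambda)$, and Markov's inequality gives the first claim. The variables $e^{\hat z_{ij}}/Z$ lie in $[0,1]$ and have mean at most $2/n$. For $b\le1$ this follows from $\mathbb Ee^{z_{ij}}=n^{b^2}$. For $b>1$ they are $b$-th powers of the variables for $b=1$. Chernoff's bound gives the second claim.

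2. Let $n\bar\Phi(\vartheta)=1$. Write $z_{ij}=b'\vartheta\xi_j$ with $\xi_j$ standard Gaussian and $b'\in[b,2b]$. Put $Y_j=\vartheta(\xi_j-\vartheta)$, so that $z_{ij}-b'Y_j$ is constant. By Mills' inequality, $Y_j$ has density at most $2e^{-y}/n$. Hence $\mathbb P(\max_jY_j>t)\le2e^{-t}$ and
$$\mathbb E\sum_j\omega_je^{b'Y_j}\mathbf 1\{Y_j\le t\}\le\frac{2\bar\omega\,e^{(b'-1)t}}{b-1}.$$
So $\sum_j\omega_je^{b'Y_j}\le\bar\omega e^{b't}$ except with probability $C_be^{-t}$.

It remains to show $\mathbb P(\max_EY_j<-t)\le(n/|E|)e^{-t/6}$. For $t\le\vartheta^2$, the bound $-(\log\bar\Phi)'(x)\ge x$ gives $n\,\mathbb P(Y_j\ge-t)\ge e^{t/2}$. The probability in question is then at most $\exp(-|E|e^{t/2}/n)\le(n/|E|)e^{-t/2}$. Monotonicity covers $\vartheta^2<t\le3\vartheta^2$. For larger $t$, a single token gives the bound $\bar\Phi(2t/(3\vartheta))\le e^{-2t/3}$. □

## D Proof of Theorem 1

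The examples are independent, so $\mathbb P(\mathcal E)=1-(1-2/n)^N$.

### D.1 Part (i)

Let $i$ be the first extreme example. Being extreme is independent of the sorted values and of columns $2,\dots,d$. So, conditionally on $\mathcal E$, whp
$$1\le\operatorname{osc}(u_i)\le\Lambda,\qquad \max_j\|x_{ij}\|\le\sqrt{nd},\qquad \Delta_i\ge\Lambda^{-2/3}.$$
By symmetry, suppose the teacher's top token has the largest value. Then (3) gives $\max u_i-y_i\le\varepsilon:=n\Lambda e^{-\beta\Delta_i}$. For every $p\in\mathcal M$,
$$\varepsilon\ge\sum_ja_{ij}(\max u_i-u_{ij})\ge\min_ja_{ij}\ge\frac1{nR(p)},$$
which proves the bound on $R_{\min}$. The entries of $\nu_i$ in (1) sum to zero, so $\|\nu_i\|_1=2\sum_j(\nu_{ij})_+\le2\varepsilon$. Therefore $\|\nabla f_i\|\le2\varepsilon\sqrt{nd}$.

We next find a much larger gradient. Let $k$ minimize $\Delta_k$. Since $N\to\infty$, we have $\sqrt\Lambda\,\Delta_k\to0$ in probability, so we may assume $\Delta_k\le\Delta_i/4$. Given the second columns, $u_{kj}-y_k$ is a centered Gaussian with standard deviation $\|\mathbf e_j-a_k^\star\|$. This is at least the second largest entry of $a_k^\star$, hence at least $e^{-\beta\Delta_k}/n$. So whp $\min_j|u_{kj}-y_k|\ge\eta:=n^{-3}e^{-\beta\Delta_k}$. For every $p\in\mathcal M$,
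$$\|\nabla f_k\|\ge v^\top\nabla f_k=u_k^\top\nu_k=\sum_ja_{kj}(u_{kj}-y_k)^2\ge\eta^2 .$$
If $d\ge16n$, then whp the last $d-2$ columns of $X_k$ have smallest singular value at least $\sqrt d/2$, and $\|\nu_k\|\ge\eta^2/\|u_k\|\ge\eta^2/(2\sqrt n)$. For every $d$ we thus have $\|\nabla f_k\|\ge\eta^2\sqrt d/(4\sqrt n)$.

The diagonal entries of a Gram matrix lie between its extreme eigenvalues. Hence
$$\kappa(p)\ge\frac{\|\nabla f_k\|^2}{\|\nabla f_i\|^2}\ge n^{-C}e^{2\beta\Delta_i-4\beta\Delta_k}\ge e^{\beta/\Lambda}.\qquad\square$$

### D.2 Part (ii)

We may assume $\alpha<\infty$. The claim is then the case $b=2$ of the following.

**Proposition 1.** *Fix $b>1$, and let $N=O(n)$ and $d\ge C_b'N$ for a large enough $C_b'$. Whp, if no example is extreme, then $\kappa_{\min}\le\Lambda^4$, and some $p\in\mathcal M$ has $R(p)\le n^{4b+o(1)}$ and $\|p\|\le b\sqrt{2\Lambda}+1$.*

*Proof.* Fix the first two columns so that Lemma 1 holds and no example is extreme. Let $p_0=b\sqrt{2\Lambda}\,\mathbf e_3$ and $z_i=X_ip_0$. Let $j_i^\pm$ maximize $z_{ij}$ over $E_i^\pm$, and put
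$$\delta_i^\pm=\min(1,|u_{ij_i^\pm}-y_i|)\ge\delta,\qquad F_i=\log\sum_j(1+|u_{ij}-y_i|)e^{z_{ij}},$$
$$D_i=\sum_\pm\big(F_i-z_{ij_i^\pm}+\log(1/\delta_i^\pm)\big).$$
If $\delta_i^\pm<1$ then $|E_i^\pm|=1$, so $\log(1/\delta_i^\pm)\le\log(n/|E_i^\pm|)$ in all cases. Lemmas 1 and 4 give $\mathbb ED_i^4\le C_b(1+y_i^2)^4$. The $D_i$ are independent, so by Chebyshev's inequality, whp
$$\sum_iD_i^2\le C_bN.\tag{4}$$

**Attention ratio.** Define $\hat F_i$ like $F_i$, using the clipped logits $\hat z_i$. Obtain $w_i^\pm$ from $\hat z_i$ by raising coordinate $j_i^\pm$ to $\hat F_i+4+\log(1/\delta_i^\pm)$. Then $\pm M_i(w_i^\pm)\ge4$. Since $|\hat F_i-F_i|\le\|\hat z_i-z_i\|$,
$$\|w_i^\pm-z_i\|\le3\|\hat z_i-z_i\|+D_i+4 .$$
Lemma 4 gives $\operatorname{osc}(w_i^\pm)\le4b\Lambda+O(\log\Lambda)$. By (4) and Lemma 4, Lemma 3 applies with $r=1$ and $m=d-3$, and gives the required $p$.

**Condition number.** Let $K_i$ be the set of $\eta$ such that $z_{ij}+\eta_j=F_i+1$ for $j=j_i^\pm$, and $z_{ij}+\eta_j\le F_i$ for all other $j$. Using $x_+^2\le e^x$,
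$$\mathbb E\operatorname{dist}(g,K_i)^2\le2(D_i+1)^2+2+\sqrt e\sum_je^{z_{ij}-F_i}\le2(D_i+1)^2+4 .$$
By (4) and Lemma 2 with $r=1$, whp there is a prompt $\bar p$ under which, in every example, the tokens $j_i^+$ and $j_i^-$ tie and strictly beat all others.

Let $B\in\mathbb R^{N\times d}$ have rows $x_{ij_i^+}-x_{ij_i^-}$. Its last $d-3$ columns have independent $\mathcal N(0,2)$ entries, so whp their singular values lie in $[\sqrt d,2\sqrt d]$. Its other entries are whp at most $6\sqrt\Lambda$ in absolute value. Hence $BB^\top$ has condition number at most $C\Lambda$.

Consider the prompts $T\bar p+B^\top(BB^\top)^{-1}t$ with $t\in[-L,L]^N$. As $T\to\infty$, the attention of example $i$ converges, uniformly in $t$, to the distribution on $\{j_i^+,j_i^-\}$ with log-odds $t_i$. Fix $L$ so large that the limiting output is above $y_i$ at $t_i=L$ and below it at $t_i=-L$. The Poincaré–Miranda theorem then gives a point of $\mathcal M$ for every large $T$.

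Along these points, (1) shows that $\nabla f_i$ tends to $\rho_i$ times the $i$-th row of $B$, where
$$\rho_i^{-1}=(u_{ij_i^+}-y_i)^{-1}+(y_i-u_{ij_i^-})^{-1}.$$
Since $\delta/2\le\rho_i\le6\sqrt\Lambda$, we get $\kappa_{\min}\le C\Lambda^2/\delta^2\le\Lambda^4$. □

## E Proof of Theorem 2

Here $N=o(n)$, so whp no example is extreme and all conclusions of Lemma 1 hold.

### E.1 Lower bounds

**Lemma 5.** *Suppose $d/N\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. Put $k=(d/N)\Lambda^6$ and $\ell=\sqrt{2\log(n/k)}$. Whp every $p\in\mathcal M$ satisfies one of the following, with error terms uniform in $p$.*

*(a) $\|p\|\ge\ell-2\Lambda^{1/4}$ and $\log R(p)\ge2\ell^2-o(\Lambda)$.*

*(b) $\|p\|\le\ell$, and all but $o(N)$ examples satisfy*
$$\max_jx_{ij}^\top p\ge\tfrac12(\ell^2+\|p\|^2)-o(\Lambda),\qquad\min_jx_{ij}^\top p\le-\ell\|p\|+o(\Lambda).$$

*Proof.* Take an $n^{-3}$-net of the ball of radius $\ell$, consisting of at most $e^{4d\Lambda}$ nonzero points. For a net point $q$, let $\hat q=q/\|q\|$, $\mu=q^\top v$ and
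$$V_{ij}=e^{x_{ij}^\top q-\|q\|^2/2}\,\mathbf 1\{x_{ij}^\top\hat q\le\ell,\ |u_{ij}|\le3\sqrt\Lambda\}\ \le\ e^{\ell^2/2}=n/k .$$
Call example $i$ *regular* for $q$ if both conditions below hold.

- Each of the sets $\{j:\pm x_{ij}^\top\hat q>\ell\}$ has between $1$ and $2k$ elements.
- If $\|q\|\le\ell-\Lambda^{1/4}$, then $\sum_jV_{ij}\ge n/2$ and $|\sum_jV_{ij}(u_{ij}-\mu)|\le n/\Lambda$.

The two counts are binomial with mean between $ck/\ell$ and $k$. The exponential factor in $V_{ij}$ tilts the token law to $\mathcal N(q,I_d)$. When $\|q\|\le\ell-\Lambda^{1/4}$, the indicator fails with tilted probability at most $e^{-\sqrt\Lambda/3}$. Then $\mathbb EV_{ij}=1-o(1)$, and Cauchy–Schwarz gives $\mathbb EV_{ij}(u_{ij}-\mu)=o(1/\Lambda)$. The summands are at most $5\sqrt\Lambda\,n/k$ in absolute value and have second moments at most $25\Lambda n/k$.

By Bernstein's inequality, an example is irregular with probability at most $e^{-ck/\Lambda^3}$. More than $N/\Lambda$ examples are therefore irregular with probability at most $2^Ne^{-cd\Lambda^2}$. Whp this happens for no net point.

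Now let $p\in\mathcal M$. If $\|p\|>\ell$, first shrink it to norm $\ell$, which does not increase $R$. Let $q$ be the nearest net point. Whp all $\|x_{ij}\|\le2n$, so this rounding moves each logit by at most $2/n^2$. If $\|q\|>\ell-\Lambda^{1/4}$, any regular example has $\operatorname{osc}(X_iq)\ge2\ell\|q\|$, which gives (a).

Otherwise no shrinking took place, and $|f_i(q)-y_i|\le1/n$. By Lemma 1, all but $o(N)$ examples are regular and have $|f_i(q)-\mu|\ge4/\Lambda$. For such an example, consider the identity
$$\sum_je^{x_{ij}^\top q-\|q\|^2/2}\,(u_{ij}-f_i(q))=0 .$$
The terms with $x_{ij}^\top\hat q\le\ell$ sum to at least $n/\Lambda$ in absolute value. At most $2k$ other terms must cancel them, so
$$12k\sqrt\Lambda\,\max_je^{x_{ij}^\top q-\|q\|^2/2}\ge n/\Lambda .$$
This is the first inequality in (b). The second follows from regularity. □

**The case $\gamma<\infty$.** Now $\ell^2=(2-o(1))\Lambda$, so alternative (a) implies both lower bounds. For (b), note that there are $(n+1)^N$ ways to choose $T\subset[N]$ and one token $j_i$ for each $i\in T$. For each nonempty choice, $\|\sum_{i\in T}x_{ij_i}\|^2/|T|$ is $\chi^2_d$. We use $\mathbb P(\chi_d^2\ge sd)\le e^{-d(s-1-\log s)/2}$ if $\gamma>0$, and $\mathbb P(\chi^2_d\ge(\sqrt d+t)^2)\le e^{-t^2/2}$ if $\gamma=0$. By (2), whp all choices satisfy
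$$\Big\|\sum_{i\in T}x_{ij_i}\Big\|\le N\big(b_\gamma+b_\gamma^{-1}+o(1)\big)\sqrt{\Lambda/2}.$$
Write $\|p\|=b\sqrt{2\Lambda}$. Sum the first inequality of (b) over the examples where it holds and apply Cauchy–Schwarz. This gives
$$1+b^2\le b\,(b_\gamma+b_\gamma^{-1})+o(1),$$
so $b\ge b_\gamma-o(1)$. Subtracting the two inequalities of (b) gives $\log R(p)\ge((1+b)^2-o(1))\Lambda$.

**The case $\gamma=\infty$.** Fix a small $\epsilon>0$. If $d/N\le n^{1-\epsilon}$, either alternative gives $\log R(p)\ge\ell^2/2-o(\Lambda)=\log(Nn/d)-o(\Lambda)$. Otherwise $R(p)\ge1\ge n^{-\epsilon}Nn/d$.

Next let $t=\sqrt{2(1-\epsilon)\log N}$. The representation $y_i=\|a_i^\star\|\zeta_i$ and (3) give $N\,\mathbb P(y_i\ge t)\to\infty$, so whp some $y_i\ge t$. By Chernoff's bound, whp every example has at most $C\Lambda nN^{2\epsilon-1}$ values above $t-1$. Since $a_{ij}\le R(p)/n$,
$$1\le\sum_ja_{ij}(u_{ij}-t+1)\le C\Lambda^{3/2}N^{2\epsilon-1}R(p).$$
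As $\epsilon$ is arbitrary, $R_{\min}\ge\max(N,Nn/d)\,n^{-o(1)}$.

### E.2 Upper bounds for $\gamma=0$ and $\gamma=\infty$

For $\gamma=0$, apply Proposition 1 with $b$ arbitrarily close to $1$.

For $\gamma=\infty$, fix $\epsilon\in(0,1)$ and set
$$p_0=0,\qquad r=\epsilon\sqrt\Lambda,\qquad k=\lceil n^{-\epsilon}\min(d,n)/N\rceil,\qquad\tau=\log(n/k)+2\epsilon^2\Lambda .$$
Whp every example has $k$ values at least $y_i+\delta$ and $k$ values at most $y_i-\delta$. For $k=1$ this is Lemma 1. For $k\ge2$, the number of values above $\sqrt{2\log N}+1$ has mean $n^{1-o(1)}/N\ge n^{\epsilon/2}k$, so Chernoff's bound and symmetry apply.

Let $w_i^+$ equal $\tau$ on the $k$ tokens of largest value and $0$ elsewhere. Define $w_i^-$ likewise with the smallest values. Then $\pm M_i(w_i^\pm)\ge2\epsilon^2\Lambda-O(\log\Lambda)\ge r^2+3$, and
$$\sum_i\psi_i(0)^2\le Nk\tau^2\le9\Lambda^2(N+n^{-\epsilon}d)=o(r^2d).$$
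Lemma 3 with $m=d-2$ gives $R_{\min}\le N\max(1,n/d)\,n^{7\epsilon}$.

### E.3 Upper bound for $0<\gamma<\infty$

Fix a small $\epsilon>0$, and let $s,b$ solve (2) for $\gamma'=(1-\epsilon)\gamma$. We may assume $\epsilon<\min(1,\gamma)/600$ and $b^2+2\epsilon^2<1$. Set
$$r=\epsilon\sqrt\Lambda,\qquad\tau=((1+b)^2+13\epsilon)\Lambda,\qquad m_1=\lfloor(1-\epsilon)d\rfloor .$$
Let $\Xi_i$ consist of columns $3,\dots,m_1+2$ of $X_i$, with rows $\xi_{ij}$, and define
$$\Psi=\min_{\|q\|\le b\sqrt{2\Lambda}}\Big(\sum_i\psi_i(\Xi_iq-2ru_i)^2\Big)^{1/2}.$$
We claim that whp
$$\Psi\le6\epsilon^2\Lambda\sqrt N.\tag{5}$$
Given (5), take the minimizing $q$ and apply Lemma 3 to $p_0=q-2rv$, using the remaining $m\sim\epsilon\gamma N\Lambda$ columns. We obtain $p\in\mathcal M$ with
$$\log R(p)\le((1+b)^2+17\epsilon)\Lambda,\qquad\|p\|\le b\sqrt{2\Lambda}+3\epsilon\sqrt\Lambda .$$
Letting $\epsilon\to0$ proves the theorem. We prove (5) first under a modified law and then transfer it.

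**Step 1: a planted law.** Define $\mathbb Q$ as follows. Draw the data as usual, choose $j_i$ uniformly from $E_i^+$ independently for each $i$, and add the same independent $\mathcal N(0,\frac{s-1}NI_{m_1})$ vector to every row $\xi_{ij_i}$.

Under $\mathbb Q$, the sum $S=\sum_i\xi_{ij_i}$ is $\mathcal N(0,NsI_{m_1})$. It is independent of the deviations $\xi_{ij_i}-S/N$ and of all other rows. Take $q=b\sqrt{2\Lambda}\,S/\|S\|$ and $z_i=\Xi_iq$. The logits with $j\ne j_i$ are independent $\mathcal N(0,2b^2\Lambda)$, independent of the first two columns. By (2), the planted logits have average
$$b\sqrt{2\Lambda}\,\|S\|/N=(1+b^2+o(1))\Lambda$$
whp, and their deviations from it are centered Gaussians of variance at most $2\Lambda$.

Form $\hat z_i$ by setting the planted logit to $(1+b^2)\Lambda$ and clipping the others as in Lemma 4. Whp $\sum_i\|\hat z_i-z_i\|^2=o(N\Lambda^2)$. Put $w_i=\hat z_i-2ru_i$.

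*A bound for every example.* The entries of $w_i$ lie between $-(2b+6\epsilon)\Lambda$ and $(1+b^2+6\epsilon)\Lambda$. Lemma 4 gives $\sum_je^{w_{ij}}\le3\Lambda n^{1+b^2+6\epsilon}$. Raising the logit of the token of largest (or smallest) value to $(1+b^2+7\epsilon)\Lambda$ therefore produces a point of $A_i^+$ (or $A_i^-$). So whp $\psi_i(w_i)\le5\Lambda$ for all $i$.

*A bound for typical examples.* Fix $i$. The label $y_i$ is bounded in probability. So is $u_{ij_i}$, because $n/|E_i^+|$ and $\|u_i\|_1/n$ are. Whp the two sums in $M_i(w_i)$ behave as follows.

- The first sum is $n^{1+b^2+o(1)}$. The planted term alone has this size. For the upper bound, every contributing token has $e^{-2ru_{ij}}\le e^{2r|y_i|}=n^{o(1)}$.
- The second sum is $n^{1+b^2+2\epsilon^2+o(1)}$. The upper bound is Markov's inequality, since $\mathbb Ee^{-2ru_{ij}}=n^{2\epsilon^2}$. For the lower bound, there are $n^{1-b^2-2\epsilon^2-o(1)}$ tokens with $u_{ij}\le-2r$ and $z_{ij}\ge2b^2\Lambda$. Each contributes at least $n^{2b^2+4\epsilon^2}$.

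Thus $M_i(w_i)=-(2\epsilon^2+o(1))\Lambda$, so $w_i\in A_i^-$. Raising the planted logit by $4\epsilon^2\Lambda$ gives a point of $A_i^+$. By Markov's inequality, whp all but $o(N)$ examples have $\psi_i(w_i)\le4\epsilon^2\Lambda$. Since each $\psi_i$ is 1-Lipschitz,
$$\mathbb Q\big(\Psi\le5\epsilon^2\Lambda\sqrt N\big)\to1.\tag{6}$$

**Step 2: the likelihood ratio.** For nonempty $T\subset[N]$, let $L_T$ be the density of the planted rows $(\xi_{ij_i})_{i\in T}$ relative to independent standard Gaussians, and put $L_\emptyset=1$. Only their normalized sum changes law, and its covariance is $s_TI_{m_1}$ with $s_T=1+(s-1)|T|/N$. So, under $\mathbb Q$,
$$\log L_T=\tfrac12(s_T-1)\chi_T-\tfrac12m_1\log s_T,\qquad\chi_T\sim\chi^2_{m_1}.$$
Since $N=o(m_1)$, whp $\chi_T\le(1+o(1))m_1$ for all $T$. Convexity of $x-1-\log x$ and (2) then give
$$\log L_T\le\frac{m_1}2\cdot\frac{|T|}N\cdot\frac2{\gamma'}+o(d)=|T|\Lambda+o(d).$$

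The likelihood ratio $L=d\mathbb Q/d\mathbb P$ of the data is the average of $L_{[N]}\big((\xi_{ij_i'})_i\big)$ over $j'\in\prod_iE_i^+$. Condition on the first two columns, the planted indices and the planted rows. If $j'$ agrees with the planted indices exactly on $T$, its term has conditional expectation $L_T$. By Lemma 1, the fraction of such $j'$ is at most $\prod_{i\in T}|E_i^+|^{-1}\le n^{-|T|}e^{CN}$. So whp the conditional expectation of $L$ is at most $2^Ne^{CN+o(d)}$. Markov's inequality gives
$$\mathbb Q\big(L\le e^{o(d)}\big)\to1.\tag{7}$$

**Step 3: removing the planting.** The first two columns have the same law under $\mathbb P$ and $\mathbb Q$. Whp over these columns, the events in (6) and (7) hold together with conditional $\mathbb Q$-probability at least $1/2$. Fix such columns. Changing measure,
$$\mathbb P\big(\Psi\le5\epsilon^2\Lambda\sqrt N\big)\ge e^{-o(d)} .$$
The function $\Psi$ is $\sqrt{2\Lambda}$-Lipschitz in the entries of the $\Xi_i$, so Gaussian concentration gives
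$$\mathbb P\big(|\Psi-\mathbb E\Psi|\ge\tfrac12\epsilon^2\Lambda\sqrt N\big)\le2e^{-\epsilon^4N\Lambda/16}.$$
Because $d=O(N\Lambda)$, these two bounds force $\mathbb E\Psi\le5.5\,\epsilon^2\Lambda\sqrt N$. Applying the concentration bound once more proves (5). □
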